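# How Long Can an Explanation of a Voting Outcome Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting outcome can be explained by deriving it from finitely many agreed cases through the reinforcement axiom. Peters, Procaccia, Psomas and Zhou showed that this takes $\Omega(d)$ steps, where $d$ is the dimension of the statistic on which the rule depends. For Borda they gave a matching upper bound, independent of the number $n$ of voters. We ask what upper bound holds for *every* rule that such axioms characterize. We prove that explanations of length polynomial in $n$ always exist, with exponent at most $2^{\mathrm{poly}(m,d)}$ for $m$ alternatives. An exponential exponent is unavoidable: already for $d=6$, some rules require $n^{2^{\Omega(m)}}$ steps, however the agreed cases are chosen. Even three-candidate plurality with a 40% quota requires $\Theta(n)$ steps under a suitable way of breaking ties.

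## 1 Introduction

A voter who dislikes the result of an election may ask why it is the right one. Cailloux and Endriss [2016] proposed to answer with a proof, which starts from profiles whose outcomes the voter accepts and reaches the actual profile through axioms. Such a proof is only useful if it is short.

Peters et al. [2020] studied this issue for axiomatizations with three ingredients: base profiles with prescribed outcomes, a requirement that the outcome depend only on a $d$-dimensional linear statistic, and a way of combining electorates, typically reinforcement. They proved a general lower bound of $\Omega(d)$ steps. Their upper bounds, in contrast, concern particular rules. So suppose that axioms of this kind determine every outcome. Must they also explain every outcome quickly?

**Applications** Base profiles can be read as precedents. A system that aggregates votes or model predictions might commit to a finite list of decisions and promise to combine electorates consistently. Its rule may include a quota or a default option, and need not be a scoring rule. Our question concerns the cost of showing that a new decision follows from these commitments.

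**Our Approach** Young [1975] analyzed reinforcement by separating each pair of alternatives with a hyperplane, and Pivato [2013] showed that all reinforcing rules are given by such pairwise comparisons. León and Ziegler [2015] described convex partitions semialgebraically in the same way. Arbitrarily chosen hyperplanes, however, may leave a *gap*, a region in which no alternative wins. An explanation has to refute every choice of hyperplanes that fits the base profiles but gives the wrong outcome, and it can do so only by mentioning a profile in the gap. Explanation length is therefore governed by how thin these gaps can be.

Other work on axiomatic explanations concerns algorithms for finding them and the complexity of doing so [Boixel and Endriss, 2020, Boixel and de Haan, 2021, Nardi et al., 2022]. Contet et al. [2025] bound the size of explanations of a different kind, which take the rule as given. For the framework of Peters et al. [2020], we know of no earlier general upper bound, and of no lower bound that grows polynomially with the electorate for a fixed rule.

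**Our Results** In Section 3 we observe that $O(d)$ steps suffice for scoring rules. We then prove (Theorem 1) that every rule characterized by reinforcement, a statistic and finitely many base profiles has explanations of length $O(n^c)$, where $c\le 2^{\mathrm{poly}(m,d)}$. We assume neither neutrality nor continuity.

In Section 4 we show that this is tight up to the polynomial in the top exponent. Theorem 2 gives rules with $d=6$ that require $n^{2^{\Omega(m)}}$ steps. The earlier lower bound for these rules is a constant. Theorem 3 applies the same method to plurality with a quota, where the length is $\Theta(n)$.

## 2 Preliminaries

### 2.1 Basic Terminology

Let $\mathcal A$ be a set of $m$ alternatives. A *profile* $\mathbf R$ is a non-empty finite multiset of rankings of $\mathcal A$. We write $\mathbf R\oplus\mathbf R'$ for the union of two profiles and $k\mathbf R$ for $k$ copies of one. A *voting rule* $f$ assigns a non-empty set of winners to each profile.

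An *embedding* is an additive map $h$ from profiles to $\mathbb Q^d$ whose image spans $\mathbb Q^d$. After scaling, we take its values to be integral. Let $C\subseteq\mathbb R^d$ be the polyhedral cone generated by the image. By Carathéodory's theorem and Cramer's rule, every non-zero integer point $x\in C$ has a positive multiple that is the image of a profile with $O(|x|)$ voters.

### 2.2 Explainability Framework

We follow Peters et al. [2020]. The propositional variable $[\mathbf R\mapsto A]$ says that the outcome at $\mathbf R$ is $A$, and the background axiom **FUNC** says that each profile has exactly one outcome. Given $f$, $h$ and a finite set $S$ of *base profiles*, the other axioms are as follows.

1. **INIT**: $[\mathbf R\mapsto f(\mathbf R)]$ for $\mathbf R\in S$.
2. **EMB**: $[\mathbf R\mapsto A]\to[\mathbf R'\mapsto A]$ if $h(\mathbf R)=h(\mathbf R')$.
3. **ADD** (reinforcement): $[\mathbf R\mapsto A]\wedge[\mathbf R'\mapsto A']\to[\mathbf R\oplus\mathbf R'\mapsto A\cap A']$ if $A\cap A'\neq\emptyset$.

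We also allow the three consequences of reinforcement that they use as shortcuts.

4. **MULT** and **SIMP**: the two directions of $[\mathbf R\mapsto A]\leftrightarrow[k\mathbf R\mapsto A]$.
5. **REINF-SUB**: $[\mathbf R\oplus\mathbf R'\mapsto A]\wedge[\mathbf R'\mapsto\mathcal A]\to[\mathbf R\mapsto A]$.

An *explanation* for $\mathbf R$ is a sequence of formulas ending in $[\mathbf R\mapsto f(\mathbf R)]$, in which each formula is an axiom instance, is a tautology, or follows from earlier ones by modus ponens. If $r$ instances entail the last formula, there is an explanation with $2r+1$ steps.

**Definition 1.** *A rule $f$ is* finitely axiomatizable *over $h$ if, for some finite $S$, it is the only rule satisfying the axioms. In this case, $\mathrm{Len}(n)$ is the least number of steps within which every profile with at most $n$ voters can be explained.*

By propositional compactness, every profile has an explanation. Any two finite bases that characterize $f$ therefore derive each other in finitely many steps. Hence **changing the base changes $\mathrm{Len}(n)$ by at most an additive constant.** Unless stated otherwise, hidden constants may depend on $f$, $h$ and $S$.

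Two details differ from Peters et al. [2020]. First, they allow infinite bases whose images lie on finitely many lines. These reduce to finite bases through **MULT**, **EMB** and **SIMP**, at a constant factor in length. Second, they assume that $f$ extends to a reinforcing map on all of $\mathbb Q^d$. Theorem 1 does not need this assumption, and the rules of Theorem 2 satisfy it.

### 2.3 Comparison Systems

This section puts the separation argument of Young [1975] and Pivato [2013] into a form that counts axiom instances.

If some profile has image $0$, we put one such *zero profile* into $S$ and let $Z$ be its outcome. Otherwise let $Z=\emptyset$. Set $s_{ab}=\mathbf 1[a\in Z]-\mathbf 1[b\in Z]$.

**Definition 2.** *A* system *$\theta$ consists of real $d\times d$ matrices $\theta_{ab}=-\theta_{ba}$ for distinct $a,b\in\mathcal A$. For $x\in\mathbb R^d$, let $\sigma_{ab}(x)$ be the sign of the first non-zero entry of $(\theta_{ab}x,s_{ab})$, or $0$ if there is none. We write $\theta(x)=A$, for non-empty $A$, if*
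$$\sigma_{ab}(x)=0\ \text{ for distinct } a,b\in A,\qquad \sigma_{ab}(x)=1\ \text{ for } a\in A,\ b\notin A.$$
*At most one $A$ qualifies. If none does, $\theta$ is* undefined *at $x$, written $\theta(x)=\bot$. A system is* simple *if only the first row of each matrix can be non-zero.*

We write $\theta(\mathbf R)$ for $\theta(h(\mathbf R))$, and say that $\theta$ *fits* $S$ if $\theta=f$ on $S$. The level sets of each $\sigma_{ab}$ are convex and invariant under positive scaling. So are the sets $\{x:\theta(x)=A\}$.

**Lemma 1.** *If $\theta$ fits $S$, its outcomes satisfy every axiom instance at all of whose profiles it is defined.*

*Proof.* If $\sigma_{ab}(x),\sigma_{ab}(y)\ge0$, then $\sigma_{ab}(x+y)$ is their maximum. Applying this to a common winner $a$ gives **ADD**. If $\theta(y)=\mathcal A$, then every matrix annihilates $y$, which gives **REINF-SUB**. The other axioms are immediate. $\square$

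**Lemma 2.** *For every finite set of profiles $T\supseteq S$, there is a set $\Gamma(T)$ of $O(|T|^{d+1})$ axiom instances such that every truth assignment satisfying $\Gamma(T)$ coincides on $T$ with a simple system.*

*Proof.* Consider each $\mathbf R_0\in T$ and each way of writing $-h(\mathbf R_0)$ as a positive combination of linearly independent vectors $\pm h(\mathbf R)$, $\mathbf R\in T$. Clearing denominators gives an identity
$$c_0h(\mathbf R_0)+\sum_i c_ih(\mathbf R_i)=\sum_j c_j'h(\mathbf R_j')$$
with positive integer coefficients. Put into $\Gamma(T)$ the **MULT** and **ADD** instances that build the two sides, and the **EMB** instances between them. If the right side is empty, use the zero profile in its place. Also include **INIT** and, if there is a zero profile, the instances showing that an outcome on $T$ that meets $Z$ is contained in $Z$ (add the zero profile and apply **EMB**). Finally include **FUNC** for all profiles involved.

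Fix a satisfying assignment and $a\ne b$. Let $P$ and $Q$ be the sets of profiles in $T$ at which $a$ and $b$ win, respectively. Call a linear form *admissible* if it is non-negative on $h(P)$ and non-positive on $h(Q)$.

Suppose that $\mathbf R_0\in P\setminus Q$ and no admissible form is positive at $h(\mathbf R_0)$. Farkas' lemma and Carathéodory's theorem give one of our identities with all $\mathbf R_i\in P$ and all $\mathbf R_j'\in Q$. On its left side $a$ wins and $b$ does not, while $b$ wins on a non-empty right side. So the right side is empty and $s_{ab}=1$. The symmetric statement holds for $Q\setminus P$.

A sum of admissible forms therefore yields $\sigma_{ab}=1$ on $P\setminus Q$ and $\sigma_{ab}=-1$ on $Q\setminus P$. The sum vanishes on $P\cap Q$. If $P\cap Q\ne\emptyset$, then $s_{ab}=0$, since outcomes meeting $Z$ lie in $Z$. Thus $\sigma_{ab}=0$ on $P\cap Q$. $\square$

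**Lemma 3.** *Every sequence of simple systems has a subsequence that converges to some system $\theta$, in the sense that at each $x\in\mathbb R^d$ all signs eventually equal those of $\theta$.*

*Proof.* Treat one pair at a time, starting with $U=\mathbb R^d$. If infinitely many of the forms vanish on $U$, keep those and stop. Otherwise pass to a subsequence whose normalized restrictions to $U$ converge. Use an extension of the limit as the next row, replace $U$ by the kernel of the limit, and repeat. $\square$

Applying Lemmas 2 and 3 to growing sets $T$ shows that every rule satisfying the axioms is given by a system.

## 3 A General Upper Bound

We begin with the case that covers Borda and plurality. A *scoring rule over $h$* selects $\arg\max_a u_a(h(\mathbf R))$ for some real linear forms $u_a$.

**Proposition 1.** *A finitely axiomatizable scoring rule over $h$ has a finite base for which $\mathrm{Len}(n)=O(d)$, with an absolute constant.*

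*Proof.* The base imposes finitely many rational linear equations and strict inequalities on the $u_a$, so these have a rational solution. The resulting rule satisfies the axioms and hence equals $f$. Each cone $\{x\in C:u_a(x)\ge u_b(x)\text{ for all }b\}$ now has finitely many rational generators. Add a profile for each to the base.

If $a$ wins at $\mathbf R$ and $h(\mathbf R)\ne0$, then $h(\mathbf R)$ is a positive combination of at most $d$ generators at which $a$ wins. This gives an explanation by **INIT**, **MULT**, **ADD**, **EMB** and **SIMP**. If $h(\mathbf R)=0$, use **EMB**. $\square$

In general the winning regions need not have rational generators, and explanations have to argue by contradiction.

**Theorem 1.** *Every rule on $m$ alternatives that is finitely axiomatizable over an embedding of dimension $d$ satisfies $\mathrm{Len}(n)=O(n^c)$. Here $c\le2^{p(m,d)}$ for a universal polynomial $p$.*

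Besides standard facts on semialgebraic sets [Bochnak et al., 1998], we use two results.

- **Quantifier elimination** [Basu et al., 1996]. A prenex formula over the reals with quantifier blocks of sizes $k_1,\dots,k_\omega$ and polynomials of degree at most $2$ is equivalent to a quantifier-free formula whose polynomials have degree $2^{O(k_1)\cdots O(k_\omega)}$. This bound is independent of the number of polynomials.
- **Schmidt's theorem** [Schmidt, 1970], in the following weak form. If $\varphi$ is a linear form on $\mathbb R^d$ with algebraic coefficients, there is $\kappa>0$ such that $|\varphi(x)|\ge\kappa|x|^{-d}$ for all $x\in\mathbb Z^d$ with $\varphi(x)\neq0$.

Fix a system $\theta^0$ that gives $f$. The *forms* of a system are the rows of its matrices, together with a fixed list of integer forms whose non-negativity defines $C$. For each set of forms of $\theta^0$, take the real span of the rational vectors on which they all vanish. Let $\mathcal W_0$ be the finite family of non-zero subspaces obtained in this way.

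A subspace $W$ is *rational* if it is spanned by rational vectors. A *ball of $W$* is a non-empty, relatively open Euclidean ball of $W$ contained in both $C$ and the unit ball. A system *fails on $W$* if it is undefined throughout some ball of $W$. It *deviates* if it differs from $\theta^0$ throughout some ball of some $W\in\mathcal W_0$.

**Lemma 4.** *There is a finite family $\mathcal W$ of non-zero rational subspaces such that every system that fits $S$ and deviates fails on a member of $\mathcal W$.*

*Proof.* For a finite family $\mathcal W$, let $X_{\mathcal W}$ be the set of systems that fit $S$, deviate, and fail on no member of $\mathcal W$. This set is semialgebraic and shrinks as $\mathcal W$ grows. Suppose it is never empty.

Descending chains of algebraic sets terminate, so we can choose $\mathcal W_1$ for which the Zariski closure of $X_{\mathcal W_1}$ is minimal. Let $Y$ be an irreducible component of this closure. For every finite $\mathcal W\supseteq\mathcal W_1$, the set $X_{\mathcal W}\cap Y$ is Zariski dense in $Y$, and so has dimension $\dim Y$.

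For a set $I$ of indices of forms, let $W_I$ be the span of the rational vectors that are annihilated by the $I$-forms of *every* system in $Y$. Obtain $\mathcal W$ by adding all non-zero $W_I$ to $\mathcal W_1$. For rational $x\notin W_I$, the systems in $Y$ whose $I$-forms annihilate $x$ make up a proper algebraic subset of $Y$, which has smaller dimension. Countably many such subsets cannot cover $X_{\mathcal W}\cap Y$. Choose $\theta\in X_{\mathcal W}\cap Y$ outside all of them.

Let $x\in C$ be rational with $0<|x|<1$, and let $I$ index the forms of $\theta$ that vanish at $x$. Then $x\in W_I$ by the choice of $\theta$. The $I$-forms vanish on $W_I$, and the other forms have constant sign near $x$. So $\theta$ is constant on a ball of $W_I$ around $x$. Since $\theta$ does not fail on $W_I$, it is defined at $x$.

Thus $\theta$ is defined at every profile (those with image $0$ are covered by $S$). By Lemma 1 it gives a rule satisfying the axioms, which must be $f$. But $\theta$ deviates on a ball, and this ball contains a non-zero rational point. This is a contradiction. $\square$

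Fix such a family $\mathcal W$. We next show that each profile is well inside a region where the outcome is constant.

**Lemma 5.** *There is $\kappa>0$ with the following property. If $\mathbf R$ has at most $n$ voters and $h(\mathbf R)\ne0$, then $\theta^0=f(\mathbf R)$ throughout a ball of some $W\in\mathcal W_0$ with center $x=h(\mathbf R)/(2|h(\mathbf R)|)$ and radius $\kappa n^{-d-1}$.*

*Proof.* The systems that fit $S$ and fail on no member of $\mathcal W$ form a semialgebraic set defined over $\mathbb Q$. It contains $\theta^0$, so it also contains a system $\theta^*$ with algebraic entries. By Lemma 4, $\theta^*$ does not deviate. A convex set that is dense in an open ball contains that ball. Hence, if one of $\theta^0,\theta^*$ equals $f(\mathbf R)$ throughout a ball of a member of $\mathcal W_0$, so does the other.

Let $W\in\mathcal W_0$ correspond to the forms of $\theta^0$ that vanish at $x$. Then $\theta^0=f(\mathbf R)$ on some ball of $W$ around $x$, and the same holds for $\theta^*$. Each of the conditions expressing "$y\in C$ and $\theta^*(y)=f(\mathbf R)$" therefore holds on a neighborhood of $x$ in $W$. For each condition, either all of its forms vanish on $W$, or the first that does not is positive at $x$.

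By Schmidt's theorem and $|h(\mathbf R)|=O(n)$, these positive values are $\Omega(n^{-d-1})$. So $\theta^*=f(\mathbf R)$ on a ball of radius $\Omega(n^{-d-1})$ around $x$, and the same holds for $\theta^0$. $\square$

Call a simple system *$\delta$-valid* if it fits $S$ and is defined somewhere in every ball of radius $\delta$ of every member of $\mathcal W$. Let $\Delta(\delta)$ be the supremum of the radii of balls on which a $\delta$-valid system deviates, or $0$ if there are none.

**Lemma 6.** *As $\delta\to0$, we have $\Delta(\delta)=O(\delta^{1/D})$, where $D\le2^{\mathrm{poly}(m,d)}$.*

*Proof.* We first show that $\Delta(\delta)\to0$. Otherwise there are $\delta_j\to0$ and $\delta_j$-valid systems $\theta_j$ that deviate on balls of radius bounded below. Passing to a subsequence, we may assume that they deviate on a common ball and converge to a system $\theta$ as in Lemma 3. Then $\theta$ fits $S$ and deviates, so it fails on some $W\in\mathcal W$.

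Inside a ball where $\theta$ fails, choose a simplex of dimension $\dim W$ on which all signs of $\theta$ are constant. For large $j$, the system $\theta_j$ has these signs at the vertices, and by convexity on the whole simplex. It is therefore undefined on a fixed ball of $W$, contradicting $\delta_j\to0$.

The rate follows by the method used for effective Łojasiewicz inequalities [Basu and Mohammad-Nezhad, 2022]. The graph of $\Delta$ is defined by a formula with quadratic polynomials and an absolutely bounded number of quantifier blocks, each of size $O(m^2d)$. A single real variable can index the subspaces, so the sizes of $S$, $\mathcal W$ and $\mathcal W_0$ affect only the number of polynomials.

By quantifier elimination, a non-zero polynomial of degree at most $D=2^{\mathrm{poly}(m,d)}$ vanishes at $(\delta,\Delta(\delta))$ for all small $\delta>0$. Either $\Delta$ vanishes near $0$, or its Puiseux expansion begins with a multiple of $\delta^q$ for some $q>0$. In the latter case two monomials of the polynomial must have the same order. That is, $i+qj=i'+qj'$ for distinct pairs $(i,j),(i',j')$ in $\{0,\dots,D\}^2$, and so $q\ge1/D$. $\square$

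*Proof of Theorem 1.* Let $\mathbf R$ have at most $n$ voters. If $h(\mathbf R)=0$, use **EMB**. Otherwise take the ball $B\subseteq W$ from Lemma 5, and choose $\delta=\Theta(n^{-(d+1)D})$ so that $\Delta(\delta)$ is less than half its radius.

In each member of $\mathcal W$, choose $O(\delta^{-d})$ non-zero rational points of $C$ that meet all of its balls of radius $\delta$. Let $T$ consist of $S$, $\mathbf R$, and one profile on the ray through each chosen point. A truth assignment satisfying $\Gamma(T)$ coincides on $T$ with a simple system $\theta$, which is therefore $\delta$-valid.

Suppose that $\theta(\mathbf R)\ne f(\mathbf R)$. Then the convex set $\{y\in W:\theta(y)=f(\mathbf R)\}$ misses the center of $B$, so it misses an open half of $B$. Hence $\theta$ deviates on a ball of half the radius of $B$, contrary to the choice of $\delta$.

Thus $\Gamma(T)$ entails $[\mathbf R\mapsto f(\mathbf R)]$, and it has $O(n^{d(d+1)^2D})$ members. $\square$

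## 4 A Lower Bound in Dimension Six

We now build rules in which reinforcement forces certain weights to solve a system of equations. Encoding arithmetic in incidence conditions goes back to von Staudt and underlies the universality theorem of Mnëv [1988]. Our additional task is to prevent any finite list of base profiles from fixing the weights directly.

### 4.1 Mathematical Framework

**Definition 3.** *A* network *has a default alternative $0$ and at least three other alternatives, called* nodes. *Node $i$ has a rational linear map $\xi_i:\mathbb R^d\to\mathbb R^{r_i}$. Some pairs of nodes are joined by one directed* link *$e=(i,j)$, which carries an integer $r_i\times r_j$ matrix $L_e$. A* site *is a link, or a node that belongs to no link.*

A *weighting* $w$ gives each node a vector $w_i\in\mathbb R^{r_i}$ with first entry $1$. The *scores* are $u_i=\langle w_i,\xi_i\rangle$ and $u_0=0$. The simple system $\theta^w$ compares $i$ with $j$ by the form
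$$\langle w_i,\ \xi_i-L_e\xi_j\rangle$$
if $e=(i,j)$ is a link, and compares every other pair by the difference of scores. The link is *balanced* if $L_e^{\mathsf T}w_i=\lambda w_j$ for some $\lambda>0$.

**Definition 4.** *A network and a curve of weightings $w(t)\to w^*$, as $t\downarrow0$, are* rigid *if the following hold.*

1. *For each site $e$, the map $(\xi_i)_{i\in e}$ is surjective. It vanishes at a rational interior point $p_e$ of $C$ at which all nodes outside $e$ have negative score under $w^*$.*
2. *For all $w$ near $w^*$ and every profile, the nodes with non-negative score lie in a single site.*
3. *The weighting $w^*$ balances all links, and no other weighting near it does.*
4. *For each non-zero $\alpha\in\mathbb Z^{r_i}$, the sign of $\langle w_i(t),\alpha\rangle$ equals a constant $\sigma_i^*(\alpha)\ne0$ for small $t$. On each link, $\sigma_i^*(L_e\beta)=\sigma_j^*(\beta)$ for all integer $\beta$, where $\sigma_i^*(0)=0$.*
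5. *For each node, either $r_i=2$ or the entries of $w_i^*$ are linearly independent over $\mathbb Q$.*

Assume rigidity for the rest of this subsection. By condition 2 there is no zero profile, so all $s_{ab}$ are $0$.

**Lemma 7.** *For $w$ near $w^*$, the system $\theta^w$ is defined at every profile at which all links $e=(i,j)$ satisfy*
$$\operatorname{sgn}\langle w_i,L_e\xi_j\rangle=\operatorname{sgn}\langle w_j,\xi_j\rangle.\tag{1}$$

*Proof.* At this profile, each comparison has the value $u_i-\lambda u_j$ for some $\lambda>0$. If no score is positive, the alternatives with score zero win. If exactly one is positive, that node wins. If two are positive, they beat all others and their mutual comparison decides. Condition 2 excludes more than two. $\square$

By condition 4, at each profile $\theta^{w(t)}$ is defined and constant for small $t$. Call the resulting rule $f$ the *limit rule*. By Lemma 1 it satisfies the axioms.

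Fix neighborhoods $U_e\subseteq C$ of the points $p_e$ on which the nodes outside $e$ have negative score for all $w$ near $w^*$. For a link $e=(i,j)$ and integer vectors $\alpha,\beta$, choose a profile $\mathbf R_e(\alpha,\beta)$ whose image lies on a ray through $U_e$ and at which $(\xi_i,\xi_j)$ is a positive multiple of $(\alpha,\beta)$. Adding a preimage of $(\alpha,\beta)$ to a large multiple of $p_e$ shows that $O(1+|\alpha|+|\beta|)$ voters suffice.

**Lemma 8.** *The limit rule is finitely axiomatizable.*

*Proof.* The base has two parts.

(a) For each node $i$, take profiles at which $i$ and $0$ both win and whose images span $\ker\xi_i$. For each link $e=(i,j)$, take profiles at which $i$ and $j$ both win and whose images span $\ker(\xi_i-L_e\xi_j)$. These exist by condition 1. For the first kind, take a site $e$ containing $i$, and use points of $U_e$ where $\xi_i=0$ and the other node of $e$, if any, has negative score. For the second, use points of $U_e$ where $\xi_i=L_e\xi_j$ and $u_j>0$. With scores taken under $w^*$, these are non-empty open subsets of the respective kernels.

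(b) For each node $i$, let $B_i$ consist of $\mathbf e_1$ and positive multiples, with integer entries, of the vectors $\mathbf e_l-\rho\mathbf e_1$ and $\rho'\mathbf e_1-\mathbf e_l$ for $2\le l\le r_i$. Here $\mathbf e_l$ is a unit vector and $\rho<w^*_{il}<\rho'$ are close rationals. Any non-zero vector that has non-negative inner product with all of $B_i$ is a positive multiple of a weight vector close to $w_i^*$. If the entries of $w_i^*$ are rationally dependent, so that $r_i=2$, also include an integer $\alpha\perp w_i^*$ with $\sigma_i^*(\alpha)=1$.

For each $\alpha\in B_i$ and each site $e$ containing $i$, take a profile on a ray through $U_e$ at which $\xi_i$ is a positive multiple of $\alpha$ and the map of the other node, if any, vanishes. Its outcome is $\{i\}$.

Now let $g$ be any rule satisfying the axioms for this base, and take a system that gives $g$. By (a), its signs factor as
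$$\sigma_{i0}=\sigma_i\circ\xi_i,\qquad \sigma_{ij}=\tau_e\circ(\xi_i-L_e\xi_j)\quad\text{for each link }e=(i,j).$$
Here $\sigma_i$ and $\tau_e$ take the sign of the first non-zero entry in a list of linear forms. By (b), the first non-zero form of $\sigma_i$ is a positive multiple of some $w_i$ close to $w_i^*$. So on $U_e$, only $0$ and the nodes of $e$ can win.

At $\mathbf R_e(\alpha,0)$ we have $\sigma_{j0}=0$, so the outcome is $\{i\}$, $\{0,j\}$ or $\{0,i,j\}$. In each case $\sigma_{ij}=\sigma_{i0}$. In the same way, $\sigma_{ij}=\sigma_{0j}$ at $\mathbf R_e(0,\beta)$. These two facts say that
$$\tau_e(\alpha)=\sigma_i(\alpha),\qquad\tau_e(L_e\beta)=\sigma_j(\beta).\tag{2}$$

Consequently the forms $L_e^{\mathsf T}w_i$ and $w_j$ never have opposite signs on an integer vector. Both are non-zero because $w$ is close to $w^*$, so they are positively proportional. Condition 3 now gives $w=w^*$. Condition 5 and the extra vectors in (b) give $\sigma_i=\sigma_i^*$ on integer vectors.

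Thus $g$ and $f$ use the same comparisons between nodes and $0$, and by (2) also along links. A node that loses to $0$ cannot win, and the remaining nodes lie in one site. So these comparisons determine the outcome, and $g=f$. $\square$

**Lemma 9.** *Let $J$ be an interval such that, for all $t\in J$, the system $\theta^{w(t)}$ fits $S$ and $\theta^{w(t)}(\mathbf R)\ne f(\mathbf R)$. Suppose that for each profile, the $t\in J$ for which $\theta^{w(t)}$ is undefined there lie in an interval of length $\eta$. Then every explanation for $\mathbf R$ has at least $(|J|/\eta-1)/3$ steps.*

*Proof.* The axiom instances in an explanation of length $r$, together with its conclusion, mention at most $3r+1$ profiles. If $(3r+1)\eta<|J|$, some $\theta^{w(t)}$ with $t\in J$ is defined at all of them. By Lemma 1, it makes these instances true and the conclusion false, which is impossible. $\square$

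### 4.2 Theorem Statement and Proof

**Theorem 2.** *For every $k\ge1$ there is a rule on $m=18k+39$ alternatives that is finitely axiomatizable over an embedding of dimension $6$ and satisfies*
$$\mathrm{Len}(n)=\Omega\big(n^{2^{k+1}-2}\big)$$
*for every finite base that characterizes it. The rule extends to a reinforcing map on all of $\mathbb Q^6$.*

The network will run $k$ rounds of Newton's method for $\sqrt2$ and then test whether the result is exactly $\sqrt2$. Only the correct starting value passes. But a starting error of $t$ shrinks to at most $t^{2^k}$, which leaves a very thin gap. This is a version of the standard repeated-squaring example for Łojasiewicz exponents [see Basu and Mohammad-Nezhad, 2022]. To keep the weights at each node rationally independent, we add $\sqrt3$ before each computation and subtract it afterwards.

*Proof.* **The equations.** A *wire* is a node with weight vector $(1,v)$, and we identify it with its value $v$. A *gate* is a node with $r_i=3$. For rational linear forms $\varphi,\psi$, a link from node $i$ to a wire $v$ can express the condition
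$$\psi(w_i)>0,\qquad v=\varphi(w_i)/\psi(w_i).$$
To do so, take $\psi$ and $\varphi$ as the columns of $L_e$ and clear denominators. In particular, for rational $c$, the instruction $v'':=v+c\,(v')^{\pm1}$ on positive values is implemented by a new wire $v''$ and a gate. The gate is linked to the wires $v,v',v''$, and balance forces its weight vector to be $(1,v,(v')^{\pm1})$.

Start with a wire $y_0$ and three wires linked by $\gamma'=\gamma$, $\gamma''=\gamma'$ and $\gamma=3/\gamma''$. Using $3k+4$ instructions, compute
$$y_{j+1}:=\big((\gamma+y_j/2)+1/y_j\big)-\gamma\quad(0\le j<k),$$
$$\bar y:=\big(((\gamma+y_0)+y_k/2)-1/y_k\big)-\gamma.$$
Finally add a *closing link* from $\bar y$ to $y_0$ that carries the identity matrix. There are $M=6k+12$ wires and gates, and $9k+16$ links.

If all links are balanced and the values are positive, then $\gamma=\sqrt3$, and $\bar y=y_0$ forces $y_k=\sqrt2$. Since
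$$y_{j+1}-\sqrt2=\frac{(y_j-\sqrt2)^2}{2y_j},\tag{3}$$
every $y_j$ equals $\sqrt2$. This determines a unique positive weighting $w^*$ that balances all links, which gives condition 3.

Under $w^*$ every wire is irrational. The last two entries of each gate form one of the pairs
$$(\sqrt3,\sqrt2),\quad(\sqrt3+\tfrac12\sqrt2,\tfrac12\sqrt2),\quad(\sqrt3+\sqrt2,\sqrt3),\quad(\sqrt3+\sqrt2,\sqrt2),\quad(\sqrt3+\tfrac32\sqrt2,\tfrac12\sqrt2).$$
Each pair is, together with $1$, linearly independent over $\mathbb Q$. This gives condition 5. Combined with balance, it also gives condition 4 for any curve tending to $w^*$.

Define $w(t)$ by setting $y_0=\sqrt2+t$ and balancing every link except the closing one. With $N=2^k$, equation (3) gives
$$0\le\bar y-y_0=y_k/2-1/y_k\le y_k-\sqrt2\le t^N.\tag{4}$$

**The embedding.** Identify $\mathbb R^6$ with pairs $(p,\zeta)$, where $p(X)$ is a polynomial of degree at most $4$ and $\zeta$ is a number. Number the wires and gates $1,\dots,M$, and put
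$$\xi_i=(p(3i),\,p(3i+1))\ \text{ for a wire},\qquad \xi_i=(p(3i),\,p(3i+1),\,p(3i)+\zeta)\ \text{ for a gate}.$$
For each $\nu\in\{2,5,\dots,3M+2\}$, add two unlinked nodes, called *guards*, with the one-dimensional maps $p(\nu)$ and $p(\nu)+\zeta$. They are needed only for the extension to $\mathbb Q^6$. Including $0$, there are $3M+3=m$ alternatives.

For a link $e=(i,j)$ let
$$p_e=\big(-(X-3i)(X-3i-1)(X-3j)(X-3j-1),\ 0\big).$$
For the two guards at $\nu$, let $p_e$ be $(-(X-\nu)^2,-\tfrac12)$ and $(-(X-\nu)^2-\tfrac12,\tfrac12)$, respectively. At $p_e$ the maps of the nodes in $e$ vanish, and all coordinates of the other nodes' maps are negative. The maps $(\xi_i)_{i\in e}$ are surjective by interpolation, since no link joins two gates.

At a convex combination of the $p_e$, a node has non-negative score only if it belongs to every site with a positive coefficient. So for any set of nodes that is not contained in a site, the minimum of their scores is negative on the convex hull of the $p_e$. By compactness, this remains true within some rational distance $\varepsilon>0$ of the hull and for all $w$ near $w^*$.

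Let $h$ map the rankings onto the points $p_e\pm\varepsilon\mathbf e_l$ for $1\le l\le 6$, scaled to be integral. This is possible because there are at most $24m\le m!$ such points. Conditions 1 and 2 now hold, so the limit rule $f$ is finitely axiomatizable by Lemma 8.

**The lower bound.** Let $e=(i,j)$ be the closing link. Under $w(t)$, equation (1) can fail only on $e$. Write $\xi_j=(\beta_1,\beta_2)$ at a given profile. By (4), failure requires $\beta_2\ne0$ and
$$t\le-\beta_1/\beta_2-\sqrt2\le t+t^N.\tag{5}$$

Take a large positive solution of Pell's equation $\hat q^2-2q^2=1$, so that $0<\hat q/q-\sqrt2<q^{-2}$. Let $\mathbf R=\mathbf R_e(0,(-\hat q,q))$, which has $O(q)$ voters, and let $J=[q^{-2},2q^{-2}]$.

Under $w^*$, node $j$ has negative score at $\mathbf R$, so $f(\mathbf R)=\{0,i\}$. Under $w(t)$ with $t\in J$, it has positive score, so $0$ cannot win. For any fixed finite base, these systems fit the base once $q$ is large. By (5), Lemma 9 applies with $\eta=(2q^{-2})^N$ and gives $\Omega(q^{2N-2})$ steps. Consecutive solutions of Pell's equation have bounded ratio, so we can take $q=\Theta(n)$.

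**The extension.** Modify $\theta^{w^*}$ by comparing each guard $i$ with each wire or gate $j$ through the two rows $(u_i,-u_j)$. If some guard has positive score, the guards with the highest score win.

Otherwise the polynomial $p+\max(\zeta,0)$ is non-positive at every $\nu$. If a wire or gate $j$ has positive score, this polynomial is positive at $3j$ or $3j+1$, so it has a local maximum strictly between $3j-1$ and $3j+2$. A non-constant polynomial of degree at most $4$ has at most two local maxima. Hence at most two scores are positive, and the case analysis of Lemma 7 gives an outcome.

The modified system is thus defined everywhere and agrees with $f$ on profiles. It is reinforcing by the proof of Lemma 1. $\square$

### 4.3 Implications for Plurality with a Quota

Long explanations also occur for a much simpler rule. There are three candidates, and alternative $0$ stands for holding a runoff. Ignoring the position of $0$ in the rankings, let $F_i$ and $G_i$ count the voters who put candidate $i$ first and second. For a profile with $n$ voters, set
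$$z_i=5F_i-2n,\qquad y_i=3G_i-n.$$

Compare alternatives lexicographically by the pairs $(z_i,y_i)$, with $(0,0)$ for alternative $0$. There is one exception: against candidate $3$, candidate $1$ uses $(z_1,y_1+z_1)$. The winners are the alternatives that lose no comparison. Apart from its treatment of ties, this rule elects the plurality winner if she has more than 40% of the votes, and calls a runoff otherwise.

**Theorem 3.** *This rule is finitely axiomatizable over $h=(n,F_1,F_2,G_1,G_2)$, and $\mathrm{Len}(n)=\Theta(n)$.*

*Proof.* Take $\xi_i=(z_i,y_i)$ and $w_i(t)=(1,t)$. The links $(1,2)$ and $(2,3)$ carry the identity, and $(3,1)$ carries $L(z,y)=(z,y+z)$.

For condition 1, give the two linked candidates $2/5$ of the first places each, and give every candidate $1/3$ of the second places. The doubly stochastic matrix of position shares then has positive entries, so by Birkhoff's theorem this point is interior to $C$. Surjectivity is clear. Condition 2 follows from $\sum_i z_i=-n$ and $|y_i|\le2n$. For weights $(1,v_i)$, balance means $v_1=v_2=v_3$ and $v_1=v_3/(1+v_3)$, whose only solution is $0$. Conditions 4 and 5 hold with the lexicographic sign. The limit rule is the stated rule, so Lemma 8 applies.

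For the lower bound, let $\beta_q=(-1,q)$ and $\mathbf P_q=\mathbf R_{12}(\beta_q,0)$. This profile has $O(q)$ voters and outcome $\{0,2\}$. For $t\in J=[2/q,3/q]$, candidate $1$ has positive score there. Equation (1) can fail only on the link $(3,1)$, and only if $y_1\ne0$ and $t/(1+t)\le-z_1/y_1\le t$. For large $q$, Lemma 9 with $\eta=9/q^2$ gives $\Omega(q)$ steps.

For the upper bound, use the base from Lemma 8. In any simple system that fits it, each of the six functions $\sigma_i,\tau_e$ is the sign of a form $(1,v)$ with its own small $v\in(0,1)$. This follows from parts (a) and (b) of the base, since $(0,1)\in B_i$.

Each equation in (2) requires only that the system be defined at one profile. As $L\beta_q=\beta_{q-1}$, being defined at six profiles forces
$$\sigma_1(\beta_q)=\tau_{31}(\beta_{q-1})=\sigma_3(\beta_{q-1})=\tau_{23}(\beta_{q-1})=\sigma_2(\beta_{q-1})=\tau_{12}(\beta_{q-1})=\sigma_1(\beta_{q-1}).\tag{6}$$

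Given $\mathbf R$ with at most $n$ voters, let $T_q$ consist of these six profiles, $\mathbf P_{q-1}$, $\mathbf P_q$, $\mathbf R$ and the base. Consider a truth assignment that satisfies $\Gamma(T_q)$ for $2\le q\le6n+1$. These are $O(n)$ instances in total.

Candidate $1$ loses at $\mathbf P_1$ because $v<1$. By Lemma 2 and (6), if she loses at $\mathbf P_{q-1}$ then she loses at $\mathbf P_q$. Hence she loses at $\mathbf P_{6n+1}$. By (6) again, all six parameters of the simple system on $T_{6n+1}$ lie in $(0,1/(6n))$.

At $\mathbf R$, each of the six forms is applied to an integer pair whose second entry has absolute value at most $6n$. Its sign is therefore the lexicographic sign of that pair, and the outcome is $f(\mathbf R)$. $\square$

## 5 Discussion

First, the explanation in Theorem 3 has the form of a slippery slope. A listener who lets candidate $1$ win just below the quota must let her win slightly further below it, and so on, until a base profile is contradicted. The lower bound shows that no argument from these axioms is asymptotically shorter. By the invariance noted in Section 2.2, adding finitely many precedents cannot help either.

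Second, the scope of our bounds is limited in several ways. The lower bounds hold in the worst case, whereas that of Peters et al. [2020] holds for almost every profile. Our rules are not neutral, and those of Theorem 2 were designed for the proof. We do not claim that the rule of Theorem 3 extends to its whole embedding space. Finally, we treat only reinforcement, while their framework also admits other operations for combining outcomes.

Third, the largest possible exponent for $m$ alternatives and $d=6$ lies between $2^{\Omega(m)}$ and $2^{\mathrm{poly}(m)}$. We do not know the right polynomial, nor which growth rates of $\mathrm{Len}(n)$ can occur.

## Broader Impact

A system can have all of its decisions determined by a finite list of commitments and still need very long arguments to justify some of them. Designers who promise explanations should therefore examine their length as well as their existence, including the effects of tie-breaking. Proposition 1 identifies a class of rules for which the length does not grow with the electorate.
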